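\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\xh}{\hat{x}}
\newcommand{\zh}{\hat{z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}

\begin{document}

\title{The Worst-Case Price of Age-Blind Pulling in Publish-Subscribe Processing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an acyclic network of decision processes (DPs) that exchange updates through shared memory. Each DP computes non-preemptively on its own processor, and computation times are independent with known, finite-variance distributions. In age-blind pull mode, every read starts a computation, and a DP schedules its reads without observing time-stamps or other DPs. We determine the worst-case ratio of the average age of information under the best such policy to that under the best centralized policy. For networks of depth $d$, the ratio is $\Theta(\sqrt d)$ when the DPs read as independent stationary processes, and $\Theta(d^{1/3})$ when they share a clock. For networks of $N$ DPs, a shared clock lowers the ratio from $\Theta(\sqrt N)$ to $\exp(\Theta(\sqrt{\log N}))$. More generally, we find the order of the logarithm of the clocked ratio jointly in $d$ and $N$. The subpolynomial ratio is achieved by a multiscale timetable of reads.
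\end{abstract}

\section{Introduction}
An automated vehicle turns sensor data into decisions in many steps. Detectors work on camera frames, a tracker fuses the detections, and a planner combines the tracks with a position estimate. These modules are often joined by publish-subscribe middleware. Each module writes its latest result to a memory, and other modules pull that result when they choose. This lets the modules be built and run separately. It also means that a result can sit unread at every step.

Ramani, Seskar and Yates \cite{RSY} analyzed one such step. Their decision process (DP) pulls updates of two sources, computes for a random time $T$, and produces a decision update that is as old as its oldest input. The DP is \emph{age-blind}: its read times ignore the contents of the memory. They showed that lazy sampling, with inter-read time $\max(T,\beta)$, is the best renewal policy for the average age of information (AoI). Their stated aim was to understand what the decoupling of publishers from subscribers does to timeliness.

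\textbf{Considered Problem: }
We ask how much age-blind pulling can cost in a whole network of DPs, compared with the best centralized control. A pulling DP faces a conflict. If it reads rarely, inputs wait. If it reads often, it starts many useless computations, and any of them may run long and block a useful one. A common clock lets the DPs align their reads in advance, but random computation times disturb the alignment. We determine how much a clock can recover.

\textbf{Related Work: }
Lazy updating originates in \cite{Yates15,Sun17}, and threshold waiting was shown to be optimal for monotone age penalties in \cite{SunCyr}. A single reader that sees time-stamps and pays for each read is treated in \cite{RSY24a}, and two-step processing in \cite{RSY24b}. In line and tree networks with independent renewal sampling, the age is a sum of per-hop terms \cite{Yates20,KU}. Our analysis of readers without a clock builds on that observation. In \cite{BSS}, non-preemptive last-generated first-served forwarding is shown to be optimal among work-conserving non-preemptive policies, and near-optimal on trees with new-better-than-used service times. Our problem requires idling, fusion and highly variable service times.

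Time-triggered and event-triggered updates through one queue are compared in \cite{NF}. The real-time systems literature bounds the worst-case data age of task chains \cite{Gunzel} and optimizes offline schedules of fusion graphs by integer programming \cite{SK}. To our knowledge, the gap between the best clock-driven policy and the best unrestricted policy on a task graph with random computation times has not been determined before.

\section{System Overview}\label{sec:model}

\subsection{Publishing source updates}
A \emph{network} is a finite directed acyclic graph of sources and DPs. Sources have no parents, and every DP has at least one. Every node has a path to an output DP $o$. The \emph{size} is the number of DPs, and the \emph{depth} is the largest number of DPs on a path. Let $\lev(v)$ be the largest number of DPs on a path ending at $v$.

Each node $v$ owns a memory cell whose content has time-stamp $U_v(t)\le t$. For a source, $U_v$ is nondecreasing and right-continuous. The source ages $t-U_v(t)$ are jointly stationary with finite means, and their maximum is the max-age process $\xh(t)$. The sources are independent of the computation times and of any random seeds. A source is \emph{fresh} if its age is always zero.

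\subsection{Computing decision updates}
At time $0$, every DP is idle and its cell has time-stamp $0$. An idle DP $v$ may instantly read the cells of all its parents. It then computes, without preemption, and publishes an update carrying the smallest time-stamp it read (or $0$, if that is larger). All computation times are independent. Those of $v$ are distributed as $T_v$, with $T_v>0$ and $\E[T_v^2]<\infty$.

The age at the monitor is $\zh(t)=t-U_o(t)$. A policy has average age
\[
\Delta=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E[\zh(t)]\,dt .
\]

\subsection{Reading policies}
A policy may be designed with full knowledge of the graph and the distributions. We compare three nested classes.
\begin{itemize}
\item \emph{Centralized:} a causal, possibly randomized controller observes the entire system and chooses all reads.
\item \emph{Clocked pull:} each read time of a DP is a function of its own earlier computation times and of a random seed shared by all DPs. In particular, the DPs may follow a joint timetable.
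\item \emph{Free-running pull:} in addition, the DPs use independent seeds, and the reads of each DP form a stationary point process on $[0,\infty)$.
\end{itemize}
The infima of $\Delta$ over these classes are $\Delta^*\le\Delta_C\le\Delta_F$. For $N\ge d$, the \emph{prices of pulling} are
\[
\Cc(d,N)=\sup\frac{\Delta_C}{\Delta^*},\qquad
\Fc(d,N)=\sup\frac{\Delta_F}{\Delta^*}.
\]
The suprema are over all networks of depth at most $d$ and size at most $N$, with all sources and distributions as above.

\textit{Remark 1: } As in \cite{RSY}, every read starts a computation, and pull readers do not use time-stamps for scheduling. Our lower bounds on the prices rely on both assumptions.

\subsection{Paper Overview and Contributions}
Logarithms are natural unless a base is shown. All implied constants are absolute.

\begin{theorem}\label{thm:main}
There are absolute constants $c,c',d_0>0$ such that the following hold for all $N\ge d$.
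\begin{enumerate}
\item[(a)] $\sqrt d\le\Fc(d,N)\le3+\sqrt{6d}$.
\item[(b)] $\Cc(d,N)\le5+4d^{1/3}$. If $d\ge d_0$ and $\log N\ge c'd^{2/3}\log d$, then $\Cc(d,N)\ge c\,d^{1/3}$.
\item[(c)] If $d\ge d_0$, then
\[
\log\Cc(d,N)=\Theta\bigl(\sqrt{x\min(x,y)}\bigr),
\]
where $x=\log d$ and $y=\log(2\log N/\log d)$.
\end{enumerate}
\end{theorem}

In terms of size alone, the theorem gives
\[
\Fc(N,N)=\Theta(\sqrt N),\qquad
\Cc(N,N)=e^{\Theta(\sqrt{\log N})}.
\]
Thus a clock, with no run-time signaling, brings the price below every power of $N$. Yet no clocked policy guarantees a polylogarithmic price. By part (c), the clocked price is $d^{\Omega(1)}$ exactly when the size is allowed to be $\exp(d^{\Omega(1)})$.

Section~\ref{sec:central} collects preliminaries, and Section~\ref{sec:free} proves part (a). The main work is in Sections~\ref{sec:clock} and~\ref{sec:lower}, which prove the upper and lower bounds of parts (b) and (c).

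\section{Age Under Centralized Control}\label{sec:central}

\subsection{Delivery Times}
We follow information forward in time, a device also used in, e.g., \cite{Recursive}. For $u>0$, let $D_v(u)=\inf\{t:U_v(t)\ge u\}$. Let $r_v(t)$ be the first read of DP $v$ at or after $t$. Then
\begin{equation}\label{eq:rec}
D_v(u)=r_v\Bigl(\max_{p\to v}D_p(u)\Bigr)+T_v(u),
\end{equation}
where $T_v(u)$ is the duration of the computation started by that read. We need only consider policies with $\Delta<\infty$, for which these times are almost surely finite.

Put $A(u)=D_o(u)-u$. Measuring the set $\{(u,t):U_o(t)<u\le t\le\tau\}$ in two ways gives
\[
\int_0^\tau\zh(t)\,dt=\int_0^\tau\min(A(u),\tau-u)\,du.
\]
Hence $\Delta\le\sup_u\E[A(u)]$, and for every $h>0$,
\begin{equation}\label{eq:low}
\Delta\ge\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E[\min(A(u),h)]\,du.
\end{equation}
Let $u+X(u)$ be the first time at which all sources have time-stamp at least $u$. Since $X(u)>h$ if and only if $\xh(u+h)>h$, the variable $X(u)$ has the law of $\xh$.

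\subsection{The Critical Path}
For nonnegative weights $W=(W_v)$ on the DPs, let $L(W)$ be the largest total weight of a path. This function is monotone, subadditive and positively homogeneous. For a constant $z\ge0$,
\begin{equation}\label{eq:shift}
L\bigl((W-z)^+\bigr)\le(L(W)-z)^+ .
\end{equation}
We write $L=L(T)$ for independent weights $T_v$. Let $m=\E[L]$ and $\|L\|=(\E[L^2])^{1/2}$.

\begin{lemma}\label{lem:bench}
In every network,
\[
\max\bigl\{\E[\xh],\,m,\,\|L\|/\sqrt3\bigr\}\le\Delta^*\le\E[\xh]+m+\|L\|.
\]
\end{lemma}

The proof is in the Appendix. The upper bound pushes one update at a time through the network and applies the lazy sampling of \cite{RSY} to the network as a whole. Our lower bounds on the prices therefore hold even against this simple push policy.

\section{Age Under Free-Running Pull}\label{sec:free}

\subsection{Separating Reads From Computation Times}
\begin{lemma}\label{lem:sep}
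Fix $u>0$.
\begin{enumerate}
\item[(a)] Under a clocked pull policy, the law of $A(u)$ is unchanged if the $T_v(u)$ in \eqref{eq:rec} are replaced by copies $T'_v$ of $T_v$ that are independent of each other and of everything else.
\item[(b)] Under a free-running policy, let $Z_v$ have the law of $r_v(t)-t$, with all $Z_v$ and $T_v$ independent. Then $\Delta\le\E[\xh]+\E[L(Z+T)]$, with equality for fresh sources.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the seed and the sources. The processes of reads and durations at different DPs are then independent. Visit the DPs in topological order. The argument of $r_v$ in \eqref{eq:rec} depends only on earlier DPs. For fixed $t$, the computation started at $r_v(t)$ is selected before its duration is drawn. Its duration is thus independent of $r_v(t)$ and distributed as $T_v$. So $D_v(u)$ has the same conditional law, given the earlier delivery times, in both recursions. This proves (a).

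For (b), condition only on the sources. By stationarity, $D_v(u)-\max_{p\to v}D_p(u)$ has the law of $Z_v+T_v$, independently of the earlier delivery times. Now unroll \eqref{eq:rec}.
\end{proof}

Fix $g>0$. For independent copies $T^{(0)},T^{(1)},\ldots$ of the vector $T$, define
\begin{equation}\label{eq:B}
B_v=\sum_{j\ge0}\bigl(T_v^{(j)}-jg\bigr)^+ .
\end{equation}
This will bound the blocking caused by earlier reads spaced $g$ apart. Subadditivity and \eqref{eq:shift} give
\begin{equation}\label{eq:LB}
\E[L(B)]\le\sum_{j\ge0}\E[(L-jg)^+]\le m+\frac{\|L\|^2}{2g}.
\end{equation}

\subsection{The Square-Root Law}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A lazy reader has inter-read time $Y=\max(T_v,\beta)$. Started in equilibrium, it is free-running, with
\begin{equation}\label{eq:lazy}
\P[Z_v>z]=\E[(Y-z)^+]/\E[Y].
\end{equation}

\emph{Upper bound.} Take $\beta=g$ at every DP. For $z\ge0$, let $\alpha=\E[(T_v-z)^+]/g$. The number $\eta=\E[(T_v-g-z)^+]$ satisfies $\eta\le g\alpha$ and $\E[Y]\ge g+\eta$. Hence
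\[
\P[Z_v>g+z]\le\frac{\eta}{g+\eta}\le\frac{\alpha}{1+\alpha}\le1-e^{-\alpha}.
\]
Also $\P[B_v\le z]\le\prod_{j\ge0}\P[T_v\le z+jg]\le e^{-\alpha}$. So $Z_v$ is stochastically smaller than $g+B_v$. Lemma~\ref{lem:sep} and \eqref{eq:LB} yield
\[
\Delta_F\le\E[\xh]+2m+dg+\|L\|^2/(2g).
\]
Choose $g=\|L\|/\sqrt{2d}$ and apply Lemma~\ref{lem:bench}.

\emph{Lower bound.} Consider any free-running reader, with read rate $\lambda\in(0,\infty)$. We claim that
\begin{equation}\label{eq:tail}
\P[Z_v>z]\ge\max\{1-\lambda z,\ \lambda\E[(T_v-z)^+]\}.
\end{equation}
The first bound is Markov's inequality for the number of reads in an interval of length $z$. For the second, fix $b>0$. A read in $[0,\tau]$ with duration $T$ is followed by an interval of length $(\min(T,b)-z)^+$ on which $r_v(t)-t>z$. These intervals are disjoint, so
\[
(\tau+b)\P[Z_v>z]\ge\lambda\tau\E[(\min(T_v,b)-z)^+].
\]
Let $\tau\to\infty$ and then $b\to\infty$.

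At $z=0$, \eqref{eq:tail} gives $\lambda\E[T_v]\le1$. So there is a lazy reader with $\E[Y]=1/\lambda$. By \eqref{eq:lazy}, its tail equals the first bound in \eqref{eq:tail} for $z\le\beta$ and the second for $z\ge\beta$. Thus $\E[Z_v]\ge\lambda\E[Y^2]/2$. With $\bar Y=\E[Y]$,
\begin{align*}
\E[Y^2]&\ge\bar Y^2+\E[((T_v-\bar Y)^+)^2]\\
&\ge\bar Y^2+\|T_v\|^2-2\bar Y\E[T_v].
\end{align*}
It follows that $\E[Z_v]+\E[T_v]\ge\|T_v\|$.

For a line of $d$ identical DPs with a fresh source, Lemmas~\ref{lem:bench} and~\ref{lem:sep} now give
\begin{equation}\label{eq:line}
\frac{\Delta_F}{\Delta^*}\ge
\frac{d\,\|T\|}{d\E[T]+\sqrt{d^2\E[T]^2+d\operatorname{Var}[T]}}.
\end{equation}
The right side tends to $\sqrt d$ as $\E[T]/\|T\|\to0$.
\end{proof}

\section{Age Under Clocked Pull}\label{sec:clock}

\subsection{Staggered Periodic Reads}
\begin{theorem}\label{thm:stagger}
In every network of depth at most $d$, $\Delta_C\le(5+4d^{1/3})\Delta^*$.
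\end{theorem}
\begin{proof}
Fix $g,s>0$. Slot $k$ of DP $v$ is the instant $kg+(\lev(v)-1)s$. The DP reads in each slot $k\ge0$ in which it is idle. Attach an independent duration $T_{v,k}$ to every slot $k\in\mathbb Z$, to be used if $v$ reads there.

Fix $u$ and put $k_0=\lceil(u+X(u))/g\rceil$. In topological order, define
\[
e_v=\max\Bigl\{k_0,\ \max_{p\to v}\bigl(k_p+\lceil(T_{p,k_p}-s)^+/g\rceil\bigr)\Bigr\},
\]
where $p$ ranges over the DP parents, and let $k_v\ge e_v$ be the first slot from $e_v$ on in which $v$ reads. By induction, all inputs of $v$ have time-stamp at least $u$ from slot $e_v$ on.

If $k_v>e_v$, then a computation started in some slot $e_v-j-1$, $j\ge0$, is still running in slot $k_v-1$. Hence $(k_v-e_v)g\le B_v$, where $B_v$ is given by \eqref{eq:B} with $T_v^{(j)}=T_{v,e_v-j-1}$. The index $e_v$ depends only on the sources and on earlier DPs. So each vector $T^{(j)}$ has the law of $T$, and \eqref{eq:LB} applies. The vector $(T_{v,k_v})$ also has the law of $T$, since slot $k_v$ is selected without looking at its duration.

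Finally, $g\lceil(t-s)^+/g\rceil\le(1+g/s)t$ for $t\ge0$. Unrolling the recursion gives
\[
\E[A(u)]\le\E[\xh]+g+ds+\Bigl(2+\frac gs\Bigr)m+\frac{\|L\|^2}{2g}.
\]
Take $g=\|L\|d^{-1/3}$ and $s=\|L\|d^{-2/3}$, and apply Lemma~\ref{lem:bench}.
\end{proof}

\subsection{Multiscale Timetables}
Under staggered reads, an update that is slightly late loses a whole period. To do better, we give each DP a short list of read times such that, with high probability, an update can cross the entire network using only listed times. The listed times are written in a base $R$, with one digit for each scale of delay. The next lemma shows that a digit stays close to a value that can be fixed in advance, whatever the graph.

\begin{lemma}\label{lem:digit}
Let $R\ge6$, and let $\xi_v\in\{0,1\}$ be independent weights on the DPs. There are deterministic integers $0\le n(v)\le R\E[L(\xi)]$ and integers $\ell(v)\ge0$, determined by $\xi$, such that
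\[
n(v)+\ell(v)\ge n(p)+\ell(p)+\xi_p
\]
for every edge $p\to v$ between DPs, and $\E[R^{\ell(v)}]\le5$ for every $v$.
\end{lemma}
\begin{proof}
In this proof, the weight of a path excludes its last node. Let $\Gamma(v)$ be the largest weight of a path of DPs ending at $v$. Set $\mu(v)=\E[\Gamma(v)]$ and $n(v)=\lfloor R\mu(v)\rfloor$. Define
\[
\phi(v)=\max\Bigl\{n(v),\ \max_{p\to v}(\phi(p)+\xi_p)\Bigr\}
\]
and $\ell(v)=\phi(v)-n(v)$. Only the moment bound needs proof.

Fix $v$. For $j\ge0$, let $V_j$ be the set of DPs $w$ that have a path to $v$ and satisfy $n(w)\ge n(v)-j$. It contains $v$. Since $\mu$ is nondecreasing along edges, every path from $V_j$ to $v$ stays in $V_j$. Let $\Psi_j$ be the largest weight of such a path. Unrolling the definition of $\phi$ gives
\begin{equation}\label{eq:lag}
\ell(v)\le\max_{j\ge0}(\Psi_j-j).
\end{equation}

Choose a path attaining $\Psi_j$, using only the weights in $V_j$. Extend it backward until its first node $w^*$ has no parent in $V_j$. Then no strict ancestor of $w^*$ lies in $V_j$. So, given the weights in $V_j$, the variable $\Gamma(w^*)$ has mean $\mu(w^*)$. Since $\Gamma(v)\ge\Gamma(w^*)+\Psi_j$,
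\[
\E[\Psi_j]\le\mu(v)-\E[\mu(w^*)]\le(j+1)/R.
\]

We use the self-bounding inequality \cite{BLM}. Let $\Psi\ge0$ be a function of independent variables. Suppose there are functions $\Psi^{(w)}$, not depending on variable $w$, with $0\le\Psi-\Psi^{(w)}\le1$ and $\sum_w(\Psi-\Psi^{(w)})\le\Psi$. Then $\E[e^{\theta\Psi}]\le\exp((e^\theta-1)\E[\Psi])$ for $\theta\ge0$.

For $\Psi=\Psi_j$, obtain $\Psi^{(w)}$ by setting $\xi_w=0$. The hypotheses hold because only the weight-one nodes of a fixed maximizing path can lower $\Psi_j$. Taking $\theta=\log R$ gives $\E[R^{\Psi_j}]\le e^{j+1}$. By \eqref{eq:lag},
\[
\E[R^{\ell(v)}]\le\sum_{j\ge0}R^{-j}e^{j+1}\le\frac{e}{1-e/6}<5.\qedhere
\]
\end{proof}

For $N\ge d$ and $R\ge6$, define
\begin{equation}\label{eq:par}
\begin{aligned}
K&=\lceil\log_R(100d)\rceil,& J&=2\lceil\log_R(100N)\rceil,\\
\Lambda&=\tbinom{J+K}{K},& H&=KR^2+100J+1.
\end{aligned}
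\end{equation}

\begin{lemma}\label{lem:table}
In a network of depth at most $d$ and size at most $N$, let $W_v\ge0$ be independent weights with $\E[L(W)]\le1$. There are deterministic sets $P_v\subset[0,H]$ with $|P_v|\le\Lambda$ such that, with probability at least $0.98$,
\begin{enumerate}
\item[(i)] $W_v\le100$ for all $v$, and
\item[(ii)] there are $t_v\in P_v$ with $t_p+W_p\le t_v$ for every edge $p\to v$ between DPs.
\end{enumerate}
\end{lemma}
\begin{proof}
By Markov's inequality, (i) fails with probability at most $0.01$. Let $s_i=100R^{i-K}$ for $0\le i\le K$, so that $s_0\le1/d$. For $1\le i\le K$, take Bernoulli variables $\xi_{v,i}$ with means $\P[W_v>s_{i-1}]$, independent over both indices. For $z\in[s_{i-1},s_i)$ we have $\P[W_v>z]\le\P[\xi_{v,i}=1]$. So we may couple the variables so that
\[
\min(W_v,100)\le s_0+\sum_{i=1}^Ks_i\xi_{v,i}\quad\text{for all }v.
\]
For fixed $i$, the vector $\xi_{\cdot,i}$ has the law of $(1\{W_v>s_{i-1}\})_v$. Hence $\E[L(\xi_{\cdot,i})]\le1/s_{i-1}$.

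Apply Lemma~\ref{lem:digit} at each scale $i$ to obtain $n_i(v)$ and $\ell_i(v)$. Note that $s_in_i(v)\le R^2$. Let $P_v$ be the set of numbers
\[
s_0\lev(v)+\sum_{i=1}^Ks_i\bigl(n_i(v)+l_i\bigr),
\]
where the $l_i$ are nonnegative integers with $\sum_il_i\le J$. Then $|P_v|\le\Lambda$ and $P_v\subset[0,H]$.

Let $t_v$ be given by the same expression with $l_i=\ell_i(v)$. When (i) holds, these times satisfy the inequalities in (ii). The scales are independent, so
\[
\P\Bigl[\sum_i\ell_i(v)>J\Bigr]\le5^KR^{-J}\le R^{K-J}\le\frac1{100N}.
\]
A union bound over $v$ completes the proof.
\end{proof}

A DP does not know which of its listed reads is the useful one, so it makes all of them. The next theorem accounts for the resulting blocking and for rounds in which the timetable fails. Its proof is in the Appendix.

\begin{theorem}\label{thm:table}
With the parameters \eqref{eq:par}, $\Cc(d,N)\le15H\Lambda$.
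\end{theorem}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(b),(c)]
Theorem~\ref{thm:stagger} gives (b), and also (c) when $y>x$. Suppose $y\le x$, and recall that $y\ge\log2$. Take $\log R=\sqrt{xy}$, so that $R\ge6$ for large $d$. Then $K=O(\sqrt{x/y})$ and $J/K\le2\lceil\log N/\log d\rceil\le2e^y$. Hence
\[
\log\Lambda\le K\log\bigl(e(1+J/K)\bigr)=O(\sqrt{xy}).
\]
Since $H\le(R^2+101)\Lambda$, Theorem~\ref{thm:table} gives the claim.
\end{proof}

\section{Limits of Clocked Pull}\label{sec:lower}
One family of networks matches both upper bounds.

\begin{theorem}\label{thm:lower}
Let $a\ge2$ and $K\ge1$ be integers, and put
\[
w=8a^2,\qquad M=2^{K+7}a^{K+2}.
\]
There is a network with one fresh source, depth at most $(2M)^K+1$ and size at most $(2M^{3w+1})^K+1$ in which $\Delta_C/\Delta^*\ge a^K/126$. Every computation time in it takes at most two values.
\end{theorem}

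\subsection{The Construction}
Let $h_k=(M/2)^k$. We define graphs $G_k$ with entrances, exits and independent \emph{nominal weights}. The graph $G_0$ is one DP of weight zero, called a \emph{worker}. It is its own entrance and exit.

The graph $G_{k+1}$ consists of $M^{3w}$ disjoint \emph{strands}. A strand is a sequence of $M$ copies of $G_k$, each followed by a DP called a \emph{relay}. A relay subscribes to all exits of the preceding copy, and all entrances of the next copy subscribe to it. Each of these relays has weight $2h_k$ with probability $M^{-2}$, and weight zero otherwise. The entrances of $G_{k+1}$ are those of the first copies in the strands. Its exits are the last relays.

\begin{lemma}\label{lem:short}
The largest nominal path weight $L_K$ in $G_K$ satisfies $\|L_K\|\le h_K/a^K$.
\end{lemma}

The proof is in the Appendix. We show next that crossing $G_K$ is nevertheless likely to take time $h_K$, unless the workers read very often.

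Fix a deterministic, locally finite set of read times for each worker of $G_k$. Let $\nu(I)$ be the number of reads in $I$, averaged over the workers. Run \eqref{eq:rec} with the nominal weights, with $r_v(t)=t$ at the relays, and with the inputs of all entrances available at time $t$. Let $\Phi(t)\in[t,\infty]$ be the latest delivery time at an exit. The random map $\Phi$ is nondecreasing.

\begin{lemma}\label{lem:slow}
For all $k\ge0$, all such sets of read times and all $t$,
\[
\P[\Phi(t)<t+h_k]\le\frac18+\frac{\nu([t,t+h_k))}{a^{2k}}.
\]
\end{lemma}
\begin{proof}
For $k=0$, the event requires a read in $[t,t+1)$, so the bound holds. Assume it for $k$, and consider $G_{k+1}$. Deleting all reads outside $I=[t,t+h_{k+1})$ does not change the event, so we delete them. We may assume $\nu(I)<a^{2k+2}$, since otherwise the bound is trivial.

Fix a strand. Its $M$ copies of $G_k$ define independent maps $\Phi_1,\ldots,\Phi_M$. Let $\bar\nu$ be the average number of reads per worker in the strand.

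For $0\le i\le w$, let $f_j(i)$ be the latest delivery time at relay $j$ that can be produced by giving weight $2h_k$ to at most $i$ of the first $j$ relays, and weight zero to the others. Then $f_0(i)=t$, and for $i\ge1$,
\[
f_j(i)=\max\bigl\{\Phi_j(f_{j-1}(i)),\ \Phi_j(f_{j-1}(i-1))+2h_k\bigr\}.
\]
The value $f_j(i)$ is nondecreasing in both indices.

For $1\le i\le w$ and $1\le j\le M$, call $(i,j)$ \emph{short} if $f_j(i)<f_{j-1}(i)+h_k<\infty$. A short pair satisfies both
\begin{align}
f_{j-1}(i-1)+h_k&<f_{j-1}(i)<\infty,\label{eq:apart}\\
\Phi_j(f_{j-1}(i))&<f_{j-1}(i)+h_k.\label{eq:fast}
\end{align}
For fixed $j$, consider the indices $i$ satisfying \eqref{eq:apart}. Their intervals $[f_{j-1}(i),f_{j-1}(i)+h_k)$ are disjoint and are determined by $\Phi_1,\ldots,\Phi_{j-1}$. Condition on those maps and apply the induction hypothesis to \eqref{eq:fast}. Summing over $i$ and $j$, the expected number of short pairs is at most
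\[
\frac{Mw}8+\frac{M\bar\nu}{a^{2k}}=\frac{Mw}8\Bigl(1+\frac{\bar\nu}{a^{2k+2}}\Bigr).
\]
If $f_M(w)<t+Mh_k/2$, then for every $i$ more than $M/2$ of the pairs $(i,j)$ are short. By Markov's inequality,
\[
\P[f_M(w)<t+h_{k+1}]\le\frac14\Bigl(1+\frac{\bar\nu}{a^{2k+2}}\Bigr).
\]
The average of this bound over the strands is at most $1/2$.

Suppose that $f_M(w)\ge t+h_{k+1}$. The weights of the strand's $M$ relays are independent of the maps $\Phi_j$. With conditional probability at least $M^{-2w}$, all relays in a maximizing choice really have weight $2h_k$. By monotonicity, the strand then delivers no earlier than $t+h_{k+1}$. The $M^{3w}$ strands are independent, so
\[
\P[\Phi(t)<t+h_{k+1}]\le\exp(-M^{w}/2)\le1/8.\qedhere
\]
\end{proof}

\subsection{Frequent Reads Cause Stalls}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Connect a fresh source to the entrances of $G_K$, and connect its exits to an output DP of nominal weight zero. Each step of the construction multiplies the depth by at most $2M$ and the size by at most $2M^{3w+1}$. This gives the stated bounds.

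Write $h=h_K$ and $b=h/a^K$. Let $d'$ be the depth and $N_0$ the number of workers. Each computation time is the nominal weight plus $b/d'$. In addition, each computation of a worker \emph{stalls} for an extra time $2h$ with probability
\[
\epsilon=1/(4N_0a^{2K}).
\]
With one computation per worker, the total stall time has second moment at most $4h^2(N_0\epsilon+N_0^2\epsilon^2)\le2b^2$. By Lemma~\ref{lem:short}, $\|L\|\le(2+\sqrt2)b$. Lemma~\ref{lem:bench} gives $\Delta^*\le7b$.

Now take any clocked pull policy and any $u>0$. Let $Q$ be the total number of worker reads in $[u,u+h)$. Put $Q_0=N_0a^{2K}/2$ and $p=\P[Q>Q_0]$.

Apply Lemma~\ref{lem:sep}(a) and condition on all read times. Delivery times only decrease if we lower the durations $T'_v$ to their nominal parts and let the relays read at once. So Lemma~\ref{lem:slow} gives
\begin{equation}\label{eq:few}
\P[A(u)\ge h]\ge\tfrac38(1-p).
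\end{equation}

Let $\sigma$ be the probability that a stalling computation starts in $[u,u+h)$. List the worker reads in that interval chronologically, with ties in a fixed order. Let $Q'$ count them up to and including the first stall, with $Q'=Q$ if there is none. Whether a read is counted is determined before its own duration is drawn. Therefore
\[
\sigma=\epsilon\E[Q']\ge\epsilon Q_0(p-\sigma)=(p-\sigma)/8.
\]
A worker that stalls in $[u,u+h)$ makes no read in $[u+h,u+2h)$. Hence
\begin{equation}\label{eq:many}
\P[A(u+h)\ge h]\ge\sigma\ge p/9.
\end{equation}
For every $u$, the probabilities in \eqref{eq:few} and \eqref{eq:many} sum to at least $1/9$. By \eqref{eq:low}, $\Delta\ge h/18$. Thus $\Delta_C/\Delta^*\ge a^K/126$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(b),(c)]
For (b), take $K=1$ and $a=\lfloor((d-1)/512)^{1/3}\rfloor$. The depth is at most $512a^3+1\le d$, and the logarithm of the size is $O(a^2\log a)$.

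For (c), note that $M\le a^{11K}$. So the logarithms of the depth and size are at most $13K^2\log a$ and $25a^2\cdot13K^2\log a$, respectively. Let $y'=\min(x,y)$ and choose
\[
a=\bigl\lfloor2e^{y'/10^4}\bigr\rfloor,\qquad
K=\Bigl\lfloor\sqrt{x/(2600\log a)}\Bigr\rfloor .
\]
Then $a\ge2$, and $K\ge1$ for large $d$. We have $13K^2\log a\le x/200$ and $a^2\le4e^y$. Hence the depth is at most $d$, and the logarithm of the size is at most $xe^y/2=\log N$.

Finally, $\log a\ge y'/10^4$, so $K\log a=\Omega(\sqrt{xy'})$. This tends to infinity with $d$, uniformly in $N$, and absorbs the constant $\log126$.
\end{proof}

\section{Numerical Evaluation}
We evaluate \eqref{eq:line} for a line of DPs with $\E[T]=1$, for instance with the log-normal computation times used in \cite{RSY}. When $\|T\|=10$, every free-running policy has at least $2.3$ times the optimal age at depth $10$, and at least $4.1$ times at depth $100$. When $\|T\|=100$, the factor at depth $100$ exceeds $9$.

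Large prices require variable computation times. Suppose every $T_v$ is new better than used in expectation, that is, $\E[(T_v-z)^+]\le\E[T_v]\P[T_v>z]$ for $z\ge0$. By \eqref{eq:lazy} with $\beta=0$, zero-wait reading makes $Z_v$ stochastically smaller than $T_v$. Then $\Delta_F\le\E[\xh]+2m\le3\Delta^*$ in every network.

The constants in Theorems~\ref{thm:table} and~\ref{thm:lower} have not been optimized. Those theorems describe growth rates and say little about small networks.

\section{Conclusion}
We determined how the worst-case price of age-blind pulling grows in acyclic processing networks. Independent stationary readers lose a factor of order $\sqrt d$, already on a line. A common clock reduces the worst case to order $d^{1/3}$, and to $\exp(\Theta(\sqrt{\log d}))$ when the size is polynomial in the depth.

Two questions remain open. One is the constant in the exponent of Theorem~\ref{thm:main}(c). The other concerns readers that adapt their schedules to the time-stamps they have pulled. Our upper bounds apply to such readers, but our lower bounds do not.

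\appendix

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
\emph{Upper bound.} Operate in rounds. In a round, each DP reads once, as soon as its DP parents have finished that round. The round takes time $L$. Let the round starts form an equilibrium renewal process with spacing $Y=\max(L,\|L\|)$. It is independent of the sources. The first round starting at or after $u+X(u)$ delivers a time-stamp of at least $u$. As in \cite{RSY},
\[
\E[A(u)]\le\E[\xh]+\frac{\E[Y^2]}{2\E[Y]}+m.
\]
The middle term is at most $\|L\|$, because $\E[Y^2]\le2\|L\|^2$ and $\E[Y]\ge\|L\|$.

\emph{Lower bound.} Take any centralized policy. Reveal the sources and the seed at the outset, and reveal each duration when its computation starts, with ties in a fixed order. The computations appearing in \eqref{eq:rec} start at or after $u$, and each is identified before its duration is revealed. So the vector $T(u)=(T_v(u))$ has the law of $T$ and is independent of everything revealed before $u$. The same holds for a random $u$ that is determined by what is revealed before $u$.

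We have $A(u)\ge X(u)$ and $A(u)\ge L(T(u))$. Letting $h\to\infty$ in \eqref{eq:low} gives $\Delta\ge\max(\E[\xh],m)$.

Let $\beta>0$ solve $\beta^2=\E[((L-\beta)^+)^2]$. Put $u_0=1$, $u_{i+1}=D_o(u_i)$ and $Y_i=u_{i+1}-u_i$. Durations are positive, so $u_{i+1}$ and $T(u_i)$ are revealed before time $u_{i+1}$. Thus the variables $L^{(i)}=L(T(u_i))$ are i.i.d.\ copies of $L$, and $Y_i\ge L^{(i)}$.

On $[u_i,u_{i+1})$ we have $\zh(t)\ge t-u_i$. Hence
\begin{align*}
\int_{u_i}^{u_{i+1}}(\zh(t)-\beta)\,dt&\ge\tfrac12\bigl((Y_i-\beta)^2-\beta^2\bigr)\\
&\ge\tfrac12\bigl(((L^{(i)}-\beta)^+)^2-\beta^2\bigr).
\end{align*}
The last expressions are i.i.d.\ with mean zero. An incomplete interval contributes at least $-\beta^2/2$. Almost surely, $O(\tau)$ intervals end before time $\tau$. The strong law and Fatou's lemma now give $\Delta\ge\beta$.

Finally, $L^2\le((L-\beta)^+)^2+2\beta L$. Therefore $\|L\|^2\le\beta^2+2\beta m\le3\Delta^2$.
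\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Let $W_v$ be a sum of $\Lambda$ independent copies of $T_v$. Choose the time unit so that $\Lambda\|L\|=1$. By subadditivity, $\|L(W)\|\le1$. Take the sets $P_v$ from Lemma~\ref{lem:table}.

\emph{The policy.} Round $k\ge0$ starts at time $2Hk$. A DP with unfinished work at that time skips the round. Otherwise it makes one read for each point of $2Hk+P_v$, in order, either at that time or as soon afterward as it is idle. This is a clocked pull policy.

Attach $\Lambda$ independent durations to each pair $(v,k)$, with sum $W_{v,k}$. If $v$ takes part in round $k$, a read scheduled at time $t$ starts no earlier than $t$, and its computation ends by $t+W_{v,k}$.

\emph{Successful rounds.} Call round $k$ \emph{regular} if $W_{\cdot,k}$ satisfies (i) and (ii) of Lemma~\ref{lem:table}. Set $S_k=0$ for a regular round, and otherwise
\[
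S_k=1+\lceil L(W_{\cdot,k})/(2H)\rceil.
\]
Since $H\ge100$, all work of round $k$ ends by the start of round $k+\max(S_k,1)$. The $S_k$ are i.i.d., and
\[
S_k\le2\cdot1\{k\text{ is not regular}\}+L(W_{\cdot,k})/200.
\]
It follows that $\E[S_k]\le1/4$ and $\E[S_k^2]\le1/4$.

Say that round $i$ \emph{spoils} round $k$ if $i\le k<i+S_i$. An unspoiled round $k$ is regular, and every DP takes part in it. By (ii), the computation of each DP $p$ scheduled at $2Hk+t_p$ ends before, or when, the read of each child $v$ scheduled at $2Hk+t_v$ occurs. So by time $2H(k+1)$, the output is at least as fresh as the oldest source was at time $2Hk$.

\emph{Waiting for an unspoiled round.} Fix $k_0$, and suppose that rounds $k_0,\ldots,k_0+n-1$ are spoiled, with $n\ge1$. Let $i\le k_0$ be the first round of the maximal run of spoiled rounds containing them. Every round from $i$ to $k_0+n-1$ is spoiled by a round in the same range. Hence
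\[
\sum_{j=i}^{k_0+n-1}\Bigl(S_j-\frac12\Bigr)\ge\frac{k_0+n-i}2\ge\frac n2 .
\]
Split the sum at $k_0$. Each part is at most the supremum of a random walk with steps distributed as $S_0-1/2$, one running backward and one forward.

By Kingman's bound \cite{Kingman}, a random walk started at zero, whose steps have mean $-\delta<0$ and variance $\varsigma^2$, has expected supremum at most $\varsigma^2/(2\delta)$. Here this is at most $1/2$. So the expected number of consecutive spoiled rounds from $k_0$ on is at most $2$.

Take $k_0=\lceil(u+X(u))/(2H)\rceil$, which is independent of the $S_k$. Then $\E[A(u)]\le\E[\xh]+8H$. In the original time unit, Lemma~\ref{lem:bench} gives
\[
\Delta_C\le\E[\xh]+8H\Lambda\|L\|\le15H\Lambda\,\Delta^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $L_k$ be the largest nominal path weight in $G_k$. Define $\theta_{k+1}=(\log M)/(2h_k)$, which decreases in $k$. Let $c_0=0$ and $c_{k+1}=Mc_k+8wh_k$. We claim that
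\[
\E[e^{\theta L_k}]\le e^{\theta c_k}\qquad(0\le\theta\le\theta_k).
\]
For $k=0$ this holds for all $\theta\ge0$, since $L_0=0$. Assume it for $k$ and take $\theta=\theta_{k+1}$. The weight of a new relay has exponential moment at most $1+1/M$. Bounding the maximum over strands by a sum gives
\begin{align*}
\E[e^{\theta L_{k+1}}]&\le M^{3w}(1+1/M)^Me^{\theta Mc_k}\\
&\le M^{4w}e^{\theta Mc_k}=e^{\theta c_{k+1}}.
\end{align*}
Jensen's inequality extends this to smaller $\theta$, which proves the claim.

Since $c_{k+1}/h_{k+1}=2c_k/h_k+16w/M$, we have
\[
c_K=(2^K-1)\,16wh_K/M.
\]
The claim implies $\P[L_K>c_K+z]\le e^{-\theta_Kz}$. Therefore
\[
\|L_K\|\le c_K+\frac{\sqrt2}{\theta_K}\le\frac{2^{K+4}wh_K}{M}=\frac{h_K}{a^K}.\qedhere
\]
\end{proof}

\end{document}
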